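# Learning Sparsely Used Dictionaries from a Few Entries per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that recovers an overcomplete incoherent dictionary when every sample is incomplete. It needs no complete samples and no warm start, tolerates noise and linear sparsity, and works at any observation rate. Four entries per sample suffice, whereas three do not. We also determine the sample complexity when samples are too short for their codes to be decoded. In dimension $n$, with $k$-sparse codes and on average $q$ observed entries, $1\le q\le k/\mathrm{polylog}$, recovering every atom within $\varepsilon$ takes $\tilde\Theta(k^2n^3/(q^4\varepsilon^2))$ samples. The lower bound holds for noiseless data and random orthogonal dictionaries. The polynomial-time algorithm attains it whenever $\varepsilon\le n^{-1/2}$.

## I. Introduction

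Dictionary learning represents signals as sparse combinations of unknown atoms [1]. In many applications, such as inpainting and hyperspectral imaging, only some coordinates of each signal are measured. Our goal is to recover the dictionary from such measurements alone, and to quantify how many samples the missing entries cost.

For complete data, two families of provable methods are available. The first exploits the sparsity of individual samples [2]–[4]. The second decomposes a moment tensor [5]–[7]. Much less is known for incomplete data. Masked alternating methods perform well but have no global recovery guarantee [8]. Penalized likelihood has statistical guarantees but no known efficient implementation [9]. High-rank matrix completion [10] learns subspaces one at a time, whereas a sparse model contains exponentially many of them. The closest result is due to Nguyen, Soni and Hegde [11]. Their algorithm runs in polynomial time, but it is initialized with fully observed samples. This leaves open whether incomplete samples suffice, and how incomplete they may be.

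We answer both questions. A sample with fewer observed entries than active atoms does not determine its code, so we never estimate codes. We average masked statistics over all samples, and only then solve a nonlinear problem.

*Contribution.* We remove the complete samples from the guarantee of [11], together with its restriction on the observation rate and its error floor. We raise the admissible sparsity from below $\sqrt n$ to order $n$, and we use fewer samples to initialize. We then prove that, for short samples, the sample complexity scales as the inverse fourth power of the number of observed entries.

Several ingredients come from earlier work. Fourth cumulants are classical in independent component analysis [12]. Averages of rescaled masked statistics are used for covariance matrices in [13] and for Gram matrices in [14]. Our decomposition combines the clipping and random contraction of [7], a convex projection as in [3], and a residual correction as in [15]. The new parts are the sharp error bounds for the masked cumulant, a decomposition that preserves them although all entries with repeated indices are discarded, and the lower bound.

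*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\mathrm{off}(B)$ is $B$ with its diagonal set to zero, and $[v_j]$ is the matrix with columns $v_j$.

For a tensor $S$ of order four, $S[G]$ is the matrix obtained by contracting its last two modes with $G$, and $S(u)=S[uu^\top]u$. The *square unfolding* is the map $G\mapsto S[G]$ on $\mathbb R^{n^2}$, with operator norm $\|S\|_\square$. The *mode-$i$ unfolding* is the $n\times n^3$ matrix whose rows are indexed by mode $i$. The norm $\|S\|_{\rm inj}\le\|S\|_\square$ is the maximum of $S(u_1,\dots,u_4)$ over unit vectors. The operator $\mathcal D$ sets to zero every entry whose four indices are not distinct.

Constants $c,C$ depend only on the constant $K$ introduced below, and $n$ is assumed large enough in terms of $K$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/(\rho\varepsilon))$.

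## II. Prior art: dictionary learning with missing entries

### A. Problem statement

Signals are independent copies of
$$y=Ax+g,\qquad A=[a_1,\dots,a_m]\in\mathbb R^{n\times m},$$
where the atoms $a_j$ are unit vectors, the code $x$ has $k$ nonzero entries on average, and $g$ is noise. Each coordinate belongs to the observed set $\Gamma$ independently with probability $\rho$. We see $N$ pairs $(\Gamma,y_\Gamma)$, and we write
$$\theta=k/m,\qquad q=\rho n .$$
An estimator *recovers $A$ within $\varepsilon$* if it outputs unit vectors $u_1,\dots,u_m$ with $\max_j|u_j-a_j|\le\varepsilon$, up to signs and a permutation. Throughout, $0<\varepsilon\le1/10$.

### B. Initialization from complete samples

The method of [11] applies to incoherent dictionaries with $m=O(n)$ and entries of order $n^{-1/2}$. It reweights the covariance of the incomplete samples by their inner products with two complete samples. When these two share one atom, the top eigenvector approximates that atom. A descent phase then thresholds each sample to estimate its code.

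The analysis requires $1/\rho-1\le k\le O(\rho\sqrt n/\log n)$, and hence $q=\Omega(n^{3/4})$. Table I compares the guarantees.

**Table I. Polynomial-time guarantees for $m=O(n)$, up to logarithms.**

| | [11] | This paper |
|---|---|---|
| Complete samples | $m$ | none |
| Incomplete samples for error $1/\log n$ | $mk/\rho^4$ | $mk/\rho^2+k^2/\rho^4$ |
| Observation rate | $\rho\ge n^{-1/4}$ | any $\rho>0$ |
| Sparsity | $k\le\rho\sqrt n$ | $k\le m/6$ |
| Error as $N\to\infty$ | floor depending on $k/n$ | tends to zero |

## III. Dictionary recovery from masked cumulants

### A. The masked cumulant

Let $z$ equal $y/\rho$ on $\Gamma$ and zero elsewhere. Products of distinct coordinates of $z$ are unbiased for the same products of $y$. For a symmetric matrix $B$, define
$$\mathrm{Pair}(B)_{p_1p_2p_3p_4}=B_{p_1p_2}B_{p_3p_4}+B_{p_1p_3}B_{p_2p_4}+B_{p_1p_4}B_{p_2p_3}.$$
Let $\beta\theta^2$ be the probability that two given atoms are both in the support. Our statistic is
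$$\hat\Sigma=\frac1N\sum_{i=1}^N\mathrm{off}(z_iz_i^\top),\qquad 
\hat T=\frac1\theta\,\mathcal D\Big(\frac1N\sum_{i=1}^N z_i^{\otimes4}-\beta\,\mathrm{Pair}(\hat\Sigma)\Big).\tag{1}$$
It estimates $\mathcal DT$, where $T=\sum_j\lambda_ja_j^{\otimes4}$ has unknown weights in a fixed interval $[1/2,\Lambda]$. Both terms of (1) use the same samples. This cancels a large fluctuation in the direction of the covariance.

### B. Extracting the atoms

We find the atoms one at a time. A unit vector $u$ *passes the test* if
$$t:=\langle u,\hat T(u)\rangle\ge\tfrac14\quad\text{and}\quad\|\hat T[uu^\top]-t\,uu^\top\|\le\sqrt\delta .\tag{2}$$
Algorithm 1 stores estimates $w_j$ of $\lambda_ja_j$, and we always write $u_j=w_j/|w_j|$. The constants $\delta,C_1,C_2$ are fixed in Appendix A.

**Algorithm 1 (Masked cumulant decomposition).**

1. Compute $\hat T$ by (1).
2. Repeat $m$ times, with $I$ indexing the vectors stored so far:
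   - *Deflate.* By convex programming, find $(v_j)_{j\in I}$ with $|v_j-u_j|\le2C_1\delta$ and $\|[v_j]\|\le2\sqrt K$. Set $R=\hat T-\sum_{j\in I}|w_j|\,\mathrm{off}(v_jv_j^\top)^{\otimes2}$.
   - *Clip.* Replace each eigenvalue $t$ of the square unfolding of $R$ by $(t-C_2\delta)_+$. Cap the singular values of the mode-1 unfolding at $2\Lambda K$, then do the same for mode 2. Call the result $\tilde R$.
   - *Propose.* Draw a standard Gaussian matrix $G$ and let $u$ be a top left singular vector of $\tilde R[G]$. Redraw until $u$ passes (2) and $|\langle u,u_j\rangle|\le1/2$ for all $j\in I$.
   - *Polish.* Apply $u\leftarrow\hat T(u)/|\hat T(u)|$ for $\lceil\log_2n\rceil$ steps, and store $w=\hat T(u)$.
3. If $\varepsilon<n^{-3/4}$, apply the following correction $\lceil\log_2(1/\varepsilon)\rceil$ times, simultaneously for all $j$:
$$w_j\leftarrow w_j+\Big(\hat T-\mathcal D\sum_l|w_l|\,u_l^{\otimes4}\Big)(u_j).\tag{3}$$
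4. Output $u_1,\dots,u_m$.

Testing and polishing use the original tensor, so deflation errors do not accumulate. Step 3 removes the bias caused by coherence and by the discarded entries.

## IV. Recovery analysis

We begin with the main guarantee. It follows from a statistical result and a perturbation result, which are stated next. All proofs are in the appendices.

### A. Recovery in polynomial time

Fix a constant $K\ge2$ and set $\mu=(\log n)^K/\sqrt n$.

**(A)** We have $m\ge n$ and $\|A\|^2\le K$. All entries of $A$, and all products $\langle a_j,a_l\rangle$ with $j\ne l$, are at most $\mu$ in absolute value.

This implies $m\le Kn$. It holds with high probability for $m=O(n)$ independent uniformly random atoms and a suitable $K$.

**(B)** We have $1\le k\le m/6$ and $x_j=s_j\xi_j$. The vector $s$ either has independent Bernoulli($\theta$) entries or is the indicator of a uniform $k$-subset. The $\xi_j$ are mutually independent and centered, with $\mathbb E\xi_j^2\ge1$ and sub-Gaussian norm at most $K$.

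In both support models, $0\le1-\beta\le1/k$.

**(C)** The noise has independent centered coordinates with sub-Gaussian norm at most $K\sqrt\theta$. The variables $s,\xi,g,\Gamma$ are independent.

The noise may thus vanish or be as strong as the signal. The algorithm knows $m,k,\rho,\beta,K$, but not the laws of the $\xi_j$ or of $g$. Define
$$N_0=\frac{mk}{\rho^2}+\frac{k^2}{\rho^4},\qquad N_1=\frac m\rho+\frac{k^2}{m\rho^4}.$$

**Proposition 1 (Recovery from incomplete samples).** *Assume (A)–(C), and let $\rho\in(0,1]$. If*
$$N\ge C(\log N)^C\,(N_0+N_1/\varepsilon^2),$$
*then, with probability at least $0.9$, Algorithm 1 recovers $A$ within $\varepsilon$ in time polynomial in $n$ and $N$.*

The degree of the polynomial depends on $K$ only. We count arithmetic operations and treat singular value decompositions as exact.

### B. Accuracy of the masked cumulant

Set $\lambda_j=\mathbb E\xi_j^4-3\beta\theta(\mathbb E\xi_j^2)^2$. By (B), $\lambda_j\in[1/2,\Lambda]$ for some $\Lambda$ depending on $K$. Let
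$$E=\hat T-\mathcal DT,\qquad\zeta=\max_j|E(a_j)|.$$

**Proposition 2 (Two error bounds).** *Under (A)–(C), for $N\ge N_0$,*
$$\mathbb E\|E\|_\square\le C(\log N)^C\sqrt{N_0/N},\qquad\mathbb E\zeta\le C(\log N)^C\sqrt{N_1/N}.$$

### C. Stability of the decomposition

**Proposition 3 (Decomposition).** *Assume (A) and $\lambda_j\in[1/2,\Lambda]$. There is $\delta>0$, depending only on $K$, with the following property. For any symmetric $\hat T$ with $\|E\|_\square\le\delta$ and $\zeta\le\delta\varepsilon$, steps 2–4 recover $A$ within $\varepsilon$ in polynomial time, with probability at least $1-e^{-n}$.*

The norm $\|E\|_\square$ only has to be a small constant. The final accuracy is governed by $\zeta$, whose bound is smaller by a factor of order $\sqrt n$ for short samples. Proposition 1 follows from Propositions 2 and 3 by Markov's inequality.

## V. Optimality

### A. Sample complexity

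**Proposition 4 (Lower bound).** *Let $m=n$ and let $A$ be a uniformly random orthogonal matrix. Let the support be Bernoulli($\theta$) with $\theta\le1/6$, the $\xi_j$ standard Gaussian, and $g\sim\mathcal N(0,\sigma^2I)$. In each of the following cases, no estimator recovers $A$ within $\varepsilon$ with probability above $0.6$:*

*(i) $\sigma\ge0$ is arbitrary, $1\le q\le k/(C\log^3(n/\varepsilon))$, and $N\le c\,k^2/(n\rho^4\varepsilon^2)$;*

*(ii) $\sigma^2=\theta$ and $N\le c\,n/(\rho\varepsilon^2)$.*

Such a matrix satisfies (A) with probability $1-o(1)$, so these are also minimax bounds for our model. They account for the two terms of $N_1$. Without a limit on running time, the first bound is attained at every accuracy.

**Proposition 5 (Matching upper bound).** *Under (A)–(C), some estimator recovers $A$ within $\varepsilon$ with probability at least $0.9$ whenever*
$$N\ge C(\log N)^C\varepsilon^{-2}\Big(\frac{m^2}k+\frac{k^2}{m\rho^4}\Big).$$

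When $q\le k$, the terms in $\rho^{-4}$ dominate in Propositions 1 and 5, up to constants. In the range of Proposition 4(i), the minimax sample complexity is therefore
$$\tilde\Theta\Big(\frac{k^2n^3}{q^4\varepsilon^2}\Big),$$
and Algorithm 1 attains it for $\varepsilon\le n^{-1/2}$.

### B. Entries per sample

**Proposition 6 (Four entries are necessary and sufficient).** *Suppose that each sample reveals a uniformly random set of exactly four coordinates. Under (A)–(C), $A$ can be recovered within $\varepsilon$ with probability at least $0.8$, using time and samples polynomial in $n/\varepsilon$. With three coordinates, recovery is impossible in general, for any $N$.*

## VI. Conclusion

Incoherent dictionaries with constant overcompleteness can be learned in polynomial time from incomplete samples alone. When the codes cannot be decoded, doubling the number of observed entries divides the sample complexity by sixteen, up to logarithmic factors.

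Some questions remain. For short samples and $\varepsilon>n^{-1/2}$, our efficient algorithm exceeds the statistical optimum by a factor $n\varepsilon^2$. A similar gap occurs in independent component analysis [16], but we do not prove that it is necessary here. We also do not determine the optimal rate for all $q>k$. Finally, the random proposals give a polynomial of large degree, so a practical implementation would need a faster initialization.

## Appendix A. Proofs of recovery

We write $a\lesssim b$ for $a\le C(\log N)^Cb$, and $\|\cdot\|_{L^r}$ for the norms of random variables.

### A. Basic properties of masked samples

We use the following consequence of [17, Theorem I]. Let $X_1,\dots,X_N$ be i.i.d. matrices whose dimensions are polynomial in $N$, and let $\bar X$ be their average. If $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le v$ and $\mathbb E\max_i\|X_i\|^2\le L^2$, then
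$$(\mathbb E\|\bar X-\mathbb EX\|^2)^{1/2}\lesssim\sqrt{v/N}+L/N.\tag{4}$$

We also use a standard decoupling identity. Assign each coordinate independently and uniformly to one of four classes, and let $P_1,\dots,P_4$ be the coordinate projections on the classes. Comparing entries gives
$$\mathcal DS=256\,\mathbb E_P(P_1\otimes P_2\otimes P_3\otimes P_4)S,\qquad \mathrm{off}(B)=16\,\mathbb E_PP_1BP_2.\tag{5}$$
Hence $\mathcal D$ increases $\|\cdot\|_\square$ and $\|\cdot\|_{\rm inj}$ by a factor at most $256$. Given $y$ and the classes, the four vectors $P_iz$ are independent.

**Lemma 1 (Moments).** *Let $Y=1+\max_p|y_p|/\sqrt\theta$, $|u|\le1$ and $2\le r\le C\log N$. Then:*

*(a) $\|Y\|_{L^r}\lesssim1$ and $|y|^2\le kY^2$.*

*(b) $\|\langle u,y\rangle\|_{L^r}\lesssim1$, and $\mathbb E\langle u,y\rangle^{2h}\le C\theta$ for $h=1,\dots,4$.*

*(c) $\mathrm{Var}(y^\top By)\le C\theta\|B\|_F^2$ for every matrix $B$.*

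*(d) $\mathbb E[|z|^2\mid y]\le kY^2/\rho$ and $\mathbb E[\langle u,z\rangle^2\mid y]\le\langle u,y\rangle^2+\theta Y^2/\rho$.*

*(e) $\||z|^2\|_{L^r}\lesssim k/\rho+\theta/\rho^2\le 2k/\rho^2$ and $\|\langle u,z\rangle\|_{L^r}\lesssim1+\sqrt\theta/\rho$.*

*Proof.* Given $s$, the variable $\langle u,y\rangle$ is sub-Gaussian with squared norm at most
$$C\Big(\theta+\sum_js_j\langle u,a_j\rangle^2\Big).$$
This quantity is bounded by a constant and has mean at most $C\theta$, which proves (b). For a coordinate vector $u$, it is at most $C(\theta+\mu^2\sum_js_j)$. Since $\|\sum_js_j\|_{L^r}\le Crk$ and $k\mu^2\lesssim\theta$, we get $\|y_p\|_{L^r}\lesssim\sqrt\theta$. Taking $r\ge\log n$ controls the maximum over $p$ and proves (a).

For (c), write $y^\top By$ as a quadratic form in $\tilde x=(x,g)$. Its matrix has Frobenius norm at most $(K+1)\|B\|_F$. The products $\tilde x_i\tilde x_j$, $i<j$, have variance at most $C\theta^2$. They are uncorrelated with each other and with the squares. The covariance matrix of the squares is at most $C\theta I$. Indeed, its noise block is diagonal, and its code block is
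$$\mathrm{diag}(\mathbb Ex_j^4-\beta\omega_j^2)-(1-\beta)\omega\omega^\top,\qquad\omega_j=\mathbb Ex_j^2.$$

Given $y$, the variables $z_p-y_p$ are independent and centered. Their variance is at most $\theta Y^2/\rho$ and their magnitude is at most $\sqrt\theta Y/\rho$. Together with $\mathbb E[z_p^2\mid y]=y_p^2/\rho$, this gives (d). Hoeffding's inequality gives the second part of (e). The first part follows from $|z|^2\le\theta Y^2|\Gamma|/\rho^2$ and $\||\Gamma|\|_{L^r}\le C(\rho n+r)$. ∎

We use two consequences repeatedly. First, let $\Phi\ge0$ satisfy $\|\Phi\|_{L^2}\le N^C$. Truncating $Y$ at a large power of $\log N$ gives $\mathbb E[Y^h\Phi]\lesssim\mathbb E\Phi+N^{-10}$ for fixed $h$, and the last term is negligible below. Second, the $L^2$ norm of a maximum of at most $N^2$ variables is at most a constant times their largest $L^r$ norm, for $r=\lceil\log N\rceil$.

### B. Accuracy of the cumulant: proof of Proposition 2

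Let $Z=\mathrm{off}(zz^\top)$, $\Sigma=\mathbb EZ$ and $\Delta=\hat\Sigma-\Sigma$. By (B),
$$\mathbb Ex^{\otimes4}=\beta\,\mathrm{Pair}(\mathbb Exx^\top)+\theta\sum_j\lambda_je_j^{\otimes4}.$$
Neither the mask nor the noise changes moments with distinct indices. Therefore
$$\theta\,\mathcal DT=\mathcal D\big(\mathbb Ez^{\otimes4}-\beta\,\mathrm{Pair}(\Sigma)\big).\tag{6}$$
By Lemma 1(b), $\|\Sigma\|\le C\theta$, and so $\|\Sigma\|_F\le C\theta\sqrt n$.

*1) The covariance.* We have $\mathbb E\|Z\|_F^2\le\mathbb E|y|^4/\rho^2\lesssim k^2/\rho^2$. For a unit vector $u$, (5) and Lemma 1 give
$$\mathbb E|Zu|^2\le C\,\mathbb E\big[|P_1z|^2\langle P_2u,z\rangle^2\big]\lesssim k\theta/\rho^2.$$
Apply (4) with $L\lesssim k/\rho^2$, and use $N\ge k^2/\rho^4$. This yields the second of the bounds
$$\mathbb E\|\Delta\|_F^2\lesssim\frac{k^2}{\rho^2N}\le\frac{\theta N_0}N,\qquad\mathbb E\|\Delta\|^2\lesssim\frac{k\theta/\rho^2+1}N.\tag{7}$$

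*2) The square unfolding.* Let $W=Z-\Sigma$ and $X=\mathcal D(W\otimes W)$. Centering gives
$$\mathcal D\Big(\frac1N\sum_iZ_i\otimes Z_i-\hat\Sigma\otimes\hat\Sigma\Big)=\bar X-\mathcal D(\Delta\otimes\Delta).$$
The rest of $\theta\hat T$ consists of $(1-\beta)\mathcal D(\hat\Sigma\otimes\hat\Sigma)$ and the other two pairings. Before applying $\mathcal D$, these two unfold into Kronecker products, up to a permutation. Subtracting (6), we obtain
$$\theta\|E\|_\square\le\|\bar X-\mathbb EX\|_\square+C\|\Delta\|_F^2+C\big(\|\Sigma\|_F/k+\|\Sigma\|\big)\|\Delta\|_F.\tag{8}$$
The last parenthesis is at most $C\sqrt\theta$. By (7), the last two terms have expectation $\lesssim\theta\sqrt{N_0/N}$.

The unfolding of $X$ is symmetric, so its variance parameter is the supremum of $\mathbb E\|X[B]\|_F^2$ over $\|B\|_F=1$. Put $B'=P_3BP_4$. By (5) and Jensen's inequality,
$$\|X[B]\|_F^2\le C\,\mathbb E_P\big[\|P_1WP_2\|_F^2\,\langle B',W\rangle^2\big].$$
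Given $y$ and the classes, the two factors are independent. The first has conditional mean at most $Ck^2Y^4/\rho^2$. For the second, expand $z=y+(z-y)$ and use the fact that the rows and columns of $B'$ lie in different classes. Its conditional mean is at most
$$\langle B',yy^\top-\Sigma\rangle^2+\frac{\theta Y^2}\rho\big(|B'y|^2+|B'^\top y|^2\big)+\frac{\theta^2Y^4}{\rho^2}.$$
Since $B'$ has zero diagonal, the first term has mean $\mathrm{Var}(y^\top B'y)\le C\theta$. Also, $\mathbb E|B'y|^2+\mathbb E|B'^\top y|^2\le C\theta$. Hence we may take
$$v\lesssim\frac{k^2}{\rho^2}\Big(\theta+\frac{\theta^2}{\rho^2}\Big)=\theta^2N_0.$$
Next, $\|X\|_\square\le C(|z|^4+\|\Sigma\|_F^2)$. By Lemma 1(e), $L\lesssim k^2/\rho^2+\theta^2/\rho^4\le\theta N_0$. Inequalities (4) and (8) prove the first claim.

*3) The directions of the atoms.* Let
$$V_j=(\mathcal Dz^{\otimes4})(a_j)=256\,\mathbb E_P\Big[P_1z\prod_{i=2}^4\langle P_ia_j,z\rangle\Big].$$
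Conditional independence, Lemma 1 and Hölder's inequality give
$$\mathbb E|V_j|^2\lesssim\frac k\rho\Big(\theta+\frac{\theta^3}{\rho^3}\Big)=\theta^2N_1,\qquad
\||V_j|\|_{L^r}^2\lesssim\frac k{\rho^2}\Big(1+\frac{\theta^3}{\rho^6}\Big)\le\theta^2N_0N_1.$$
Apply (4) to the $mn\times m$ block-diagonal matrix with blocks $V_j$. Since $N\ge N_0$,
$$\mathbb E\max_j|\bar V_j-\mathbb EV_j|\lesssim\theta\sqrt{N_1/N}.$$
By (5), the pairings contribute at most $C(\|\Delta\|+\|\Delta\|^2/\theta)$ to $\zeta$. By (7), $\mathbb E\|\Delta\|\lesssim\sqrt{N_1/N}$ and
$$\mathbb E\|\Delta\|^2/\theta\lesssim(k/\rho^2+m)/N\lesssim\sqrt{N_0N_1}/N\le\sqrt{N_1/N}.$$
This proves the second claim. ∎

### C. Local properties of the tensor

In this subsection and the next, constants do not depend on $\delta$. We choose $\delta$ small enough last, and take $n$ large enough that $\mu\le\delta$. Signs of atoms are chosen as convenient. Write $B_j=\mathrm{off}(a_ja_j^\top)$.

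Inclusion–exclusion over coincidences of indices gives
$$(v^{\otimes4}-\mathcal Dv^{\otimes4})(f_1,\dots,f_4)=\sum_\tau c_\tau\prod_{Q\in\tau}\psi_Q(v),\qquad\psi_Q(v)=\sum_pv_p^{|Q|}\prod_{i\in Q}f_{i,p}.\tag{9}$$
Here $\tau$ ranges over the partitions of $\{1,2,3,4\}$ into at most three blocks, and the $c_\tau$ are absolute constants.

**Lemma 2 (Discarded entries).** *We have $\|T-\mathcal DT\|_{\rm inj}\le C\mu^2$ and $\|\mathcal DT-\sum_j\lambda_jB_j^{\otimes2}\|_\square\le C\mu^2$.*

*Proof.* Take unit vectors $f_i$ in (9). For a singleton $Q$, we have $\sum_j\psi_Q(a_j)^2\le K$. For $|Q|=h\ge2$, we have $|\psi_Q(a_j)|\le\mu^h$ and $\sum_j|\psi_Q(a_j)|\le K\mu^{h-2}$, because the rows of $A$ have squared norm at most $K$. With the Cauchy–Schwarz inequality, these estimates bound $\sum_j\prod_Q|\psi_Q(a_j)|$ by $K\mu^2$ for each of the types $(2,1,1)$, $(2,2)$, $(3,1)$ and $(4)$.

For the second claim, it suffices to test on matrices $B,B'$ with zero diagonal and unit Frobenius norm. If $p_1\ne p_2$ and $p_3\ne p_4$, the indicator that $\{p_1,p_2\}$ meets $\{p_3,p_4\}$ is a sum of four single coincidences minus two double coincidences. Up to transposition, a single coincidence contributes
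$$\sum_j\lambda_j\sum_pa_{j,p}^2(Ba_j)_p(B'a_j)_p,$$
and a double one contributes $\sum_{p,p'}B_{pp'}B'_{pp'}\sum_j\lambda_ja_{j,p}^2a_{j,p'}^2$. Both are at most $\Lambda K\mu^2$ in absolute value. ∎

**Lemma 3 (Testing and polishing).** *Assume $\|E\|_{\rm inj}\le\delta$, with $\delta$ small enough.*

*(a) For any fixed $C'$, a unit vector within $C'\delta$ of an atom passes (2).*

*(b) A unit vector that passes (2) lies within $C\sqrt\delta$ of some $\pm a_j$.*

*(c) Polishing such a vector gives $|w-\lambda_ja_j|+\big|w/|w|-a_j\big|\le C(\zeta+\mu^2)\le C_1\delta$.*

*Proof.* By Lemma 2, $\|\hat T-T\|_{\rm inj}\le C\delta$. Claim (a) follows from
$$\|T\|_{\rm inj}\le\Lambda K,\qquad\|T[a_ja_j^\top]-\lambda_ja_ja_j^\top\|\le\Lambda K\mu^2.$$

For (b), set $c_l=\langle a_l,u\rangle$. Then $\sum_l\lambda_lc_l^4\ge1/8$ and $\sum_lc_l^2\le K$, so $c_j^2\ge1/(8\Lambda K)$ for some $j$. By incoherence,
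$$|T[uu^\top]a_j-\lambda_jc_j^2a_j|\le\Lambda K\mu.$$
By (2), $T[uu^\top]a_j$ lies within $\sqrt\delta+C\delta$ of the line through $u$. Thus $a_j$ lies within $C\sqrt\delta$ of this line.

For (c), let $u$ be a unit vector and $e=|u-a_j|$. Then $\langle a_j,u\rangle=1-e^2/2$, and
$$\Big|\sum_{l\ne j}\lambda_l\langle a_l,u\rangle^3a_l\Big|\le\Lambda\sqrt K\Big(\sum_{l\ne j}\langle a_l,u\rangle^6\Big)^{1/2}\le\Lambda K(\mu+e)^2.$$
Moreover, $|E(u)|\le\zeta+3\delta e$. With Lemma 2, we obtain
$$|\hat T(u)-\lambda_ja_j|\le C(e^2+\delta e+\mu^2)+\zeta.$$
Normalization multiplies this error by at most $2/\lambda_j\le4$. While $e\le C\sqrt\delta$, one step therefore maps $e$ to at most $e/2+C(\zeta+\mu^2)$. As $\zeta\le\delta$, the iterates stay in this range. The claim follows because $2^{-\lceil\log_2n\rceil}\le\mu^2$. ∎

**Lemma 4 (Correction).** *Assume $\|E\|_{\rm inj}\le\delta$ and $e:=\max_l|w_l-\lambda_la_l|\le\mu/4$. After one application of (3), this error is at most $e/2+\zeta$.*

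*Proof.* We have $|u_l-a_l|\le4e\le\mu$ and $\big||w_l|-\lambda_l\big|\le e$. Hence the entries of $u_l$ are at most $2\mu$, and $|\langle a_l,u_j\rangle|,|\langle u_l,u_j\rangle|\le3\mu$ for $l\ne j$. Put $S_l=\lambda_la_l^{\otimes4}-|w_l|u_l^{\otimes4}$. The new error of $w_j$ is
$$\lambda_j(\langle a_j,u_j\rangle^3-1)a_j+\sum_{l\ne j}S_l(u_j)-\sum_l(S_l-\mathcal DS_l)(u_j)+E(u_j).$$
The first term has norm at most $Ce^2$, and the last at most $\zeta+12\delta e$.

In the second term, write
$$S_l(u_j)=\big(\lambda_l\langle a_l,u_j\rangle^3-|w_l|\langle u_l,u_j\rangle^3\big)a_l+|w_l|\langle u_l,u_j\rangle^3(a_l-u_l).$$
The coefficient of $a_l$ is at most $C\mu^2e$. Since $\|A\|^2\le K$, the sum over $l\neq j$ has norm at most $C(\sqrt m\mu^2+m\mu^3)e$.

For the third term, use (9) with $f_1$ an arbitrary unit vector and $f_2=f_3=f_4=u_j$. A block of size $h\ge2$ contains at least $h-1$ copies of $u_j$. At $a_l$ and $u_l$, the values of $\psi_Q$ are therefore at most $C\mu^{2h-2}$, and they differ by at most $C\mu^{2h-2}e$. A partition with at most two blocks contributes at most $Cm\mu^4e$. A partition with one pair and two singleton vectors $f,f'$ contributes at most
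$$C\mu^2e\sum_l\big(|\langle a_l,f\rangle|+|\langle a_l,f'\rangle|+e\big)\le C(\sqrt m\mu^2+m\mu^3)e.$$
Finally, $\sqrt m\mu^2+m\mu^3\to0$ by (A), which proves the lemma. ∎

### D. Global recovery: proof of Proposition 3

We show by induction that the stored vectors satisfy Lemma 3(c) for distinct atoms, indexed by $I$. Let $J$ index the remaining atoms, and set $T_J=\sum_{j\in J}\lambda_jB_j^{\otimes2}$.

*1) Deflation.* The true atoms satisfy the convex constraints with constant slack, so a feasible point can be found in polynomial time. Schur's inequality for entrywise products of Gram matrices gives
$$\|[f_j\otimes f'_j]\|\le\max_j|f_j|\cdot\|[f'_j]\|.\tag{10}$$
Thus $\|[a_j\otimes a_j]\|\le\sqrt K$ and $\|[v_j\otimes v_j-a_j\otimes a_j]_{j\in I}\|\le C\delta$. Removing diagonals is a contraction, and the weights $|w_j|$ are accurate to $C_1\delta$. With Lemma 2, we get
$$\|R-T_J\|_\square\le C_2\delta,$$
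where $C_2$ does not depend on $I$.

*2) Clipping.* The unfolding of $T_J$ is positive semidefinite with rank at most $|J|$. By Weyl's inequality, the thresholded matrix has rank at most $|J|$ and lies within $2C_2\delta$ of $T_J$. Its squared Frobenius distance to $T_J$ is therefore at most $8C_2^2\delta^2|J|$.

For a unit vector $u$, we have $\sum_j|B_ju|^2\le4K$. With (10), this shows that the mode-1 and mode-2 unfoldings of $T_J$ have norm at most $2\Lambda K$. Each capping is thus a Euclidean projection on a convex set containing $T_J$, and
$$\|\tilde R-T_J\|_F^2\le C\delta^2|J|.$$
The second capping multiplies mode 2 by a contraction, so it preserves the bound on mode 1. Both unfoldings of $\tilde R$ have norm at most $2\Lambda K$.

*3) Proposals.* By (10), $\sum_{j\in J}\|(\tilde R-T_J)[a_ja_j^\top]\|_F^2\le C\delta^2|J|$. Fix $j\in J$ whose term is at most $C\delta^2$. We have
$$|\langle B_l,a_ja_j^\top\rangle-\mathbf 1_{l=j}|\le\mu^2,\qquad\Big\|\sum_lc_lB_l\Big\|\le2K\max_l|c_l|,\qquad\|B_j-a_ja_j^\top\|\le\mu^2.$$
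It follows that $\|\tilde R[a_ja_j^\top]-\lambda_ja_ja_j^\top\|\le C\delta$.

Decompose $G=\gamma a_ja_j^\top+G^\perp$, with $\gamma$ standard Gaussian and independent of $G^\perp$. The matrix Gaussian series bound [18, Theorem 4.1.1] states that $\mathbb E\|\sum_i\gamma_iM_i\|\le\sqrt{2v\log(2n)}$ for $n\times n$ matrices with $\|\sum_iM_iM_i^\top\|,\|\sum_iM_i^\top M_i\|\le v$. Together with Jensen's inequality, it gives
$$\mathbb E\|\tilde R[G^\perp]\|\le\mathbb E\|\tilde R[G]\|\le2\Lambda K\sqrt{2\log(2n)}.$$
With probability at least $\frac12n^{-1/\delta^2}$, we thus have both $\|\tilde R[G^\perp]\|\le C\sqrt{\log n}$ and $\gamma\ge\delta^{-1}\sqrt{\log n}$. In that case $\|\tilde R[G]/\gamma-\lambda_ja_ja_j^\top\|\le C\delta$. The proposal lies within $C\delta$ of $\pm a_j$, and it is accepted by Lemma 3(a) and incoherence.

Conversely, every accepted vector is close to an atom, by Lemma 3(b). The condition on its inner products forces this atom to be in $J$. Lemma 3(c) then completes the induction step. With probability at least $1-e^{-n}$, no round needs more than $n^{2+1/\delta^2}$ draws.

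*4) Final accuracy.* After step 2, the errors are at most $C(\delta\varepsilon+\mu^2)$. If $\varepsilon\ge n^{-3/4}$, this is at most $\varepsilon$. Otherwise it is at most $\mu/4$, and Lemma 4 applies at every correction. The final value of $e$ is at most $\mu\varepsilon/4+2\delta\varepsilon\le\varepsilon/4$, so $|u_j-a_j|\le\varepsilon$. ∎

## Appendix B. Proofs of optimality

### A. Information carried by a rotation

**Lemma 5.** *Let $x\in\mathbb R^2$ have independent Bernoulli($\theta$)–Gaussian coordinates, with $\theta\le1/2$. Let $O_\alpha$ be the rotation of angle $\alpha$, and let $H$ be a matrix with two columns and $\|H\|^2\le1/2$. The law $p_\alpha$ of $HO_\alpha x+\mathcal N(0,I)$ satisfies*
$$\chi^2(p_\alpha\|p_0)\le C\alpha^2\theta^2\|H\|^8.$$

*Proof.* Let $\phi_M$ be the density of $\mathcal N(0,I+M)$, and let $h_1,h_2$ be the columns of $HO_\alpha$. Then
$$p_\alpha=(1-\theta)^2\phi_0+\theta^2\phi_{HH^\top}+\theta(1-\theta)\big(\phi_{h_1h_1^\top}+\phi_{h_2h_2^\top}\big).$$
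The first two terms do not depend on $\alpha$, and $p_0\ge\phi_0/4$. For independent standard Gaussians $\xi,\xi'$,
$$\int\frac{\phi_{hh^\top}\phi_{h'h'^\top}}{\phi_0}=\mathbb Ee^{\xi\xi'\langle h,h'\rangle}=\sum_{r\text{ even}}\frac{(\mathbb E\xi^r)^2}{r!}\langle h,h'\rangle^r,$$
and $(\mathbb E\xi^r)^2\le r!$. Writing $M_r(\alpha)=h_1^{\otimes r}+h_2^{\otimes r}$, we deduce
$$\chi^2(p_\alpha\|p_0)\le4\theta^2\sum_{r\text{ even}}\|M_r(\alpha)-M_r(0)\|_F^2.$$
The terms $r=0$ and $r=2$ vanish, the latter because $M_2(\alpha)=HH^\top$. For $r\ge4$, the norm is at most $2r|\alpha|\,\|H\|^r$. Summing proves the lemma. ∎

### B. Proof of Proposition 4

Set $\alpha=20\varepsilon/\sqrt n$. For $j\ge2$, obtain $A^{(j)}$ from $A$ by rotating the pair $(a_1,a_j)$ in its plane by the angle $\alpha$. This matrix is also uniformly distributed. Let $\mathbb P_A$ be the law of the $N$ observations. We first prove
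$$\mathbb E_A\,\mathrm{TV}(\mathbb P_A,\mathbb P_{A^{(j)}})\le0.1.\tag{11}$$

*1) Case (i).* For each sample, reveal $s_l$ for all $l\notin\{1,j\}$. This can only increase the total variation. The other atoms now act as Gaussian noise. Together with $g$, they have the same covariance under both hypotheses, namely
$$\Psi=\sigma^2I+\sum_{l\notin\{1,j\}}s_l\,a_{l,\Gamma}a_{l,\Gamma}^\top .$$
Let $B=[a_{1,\Gamma},a_{j,\Gamma}]$ and $\ell=\log(n/\varepsilon)$. The hypotheses imply $\log(nN)\le C\ell$.

With probability $1-O(1/n)$, all entries of $A$ are at most $\sqrt{6\ell/n}$ in absolute value and all $N$ masks have size $O(q\ell)$. Then $|a_{l,\Gamma}|^2\le b$ for all $l$, where $b=O(q\ell^2/n)$. By the condition on $q$, we can make $\theta/b$ exceed any fixed multiple of $\ell$.

The sum in $\Psi$ has mean $\theta(I-BB^\top)\succeq\theta I/2$. The matrix Chernoff bound [18, Theorem 5.1.1] concerns sums of independent positive semidefinite matrices of norm at most $b$ and size at most $n$. If the mean of the sum is at least $\omega I$, its least eigenvalue is below $\omega/2$ with probability at most $ne^{-\omega/(8b)}$. Hence $\Psi\succeq\theta I/4$ for all $N$ samples, with probability $1-O(1/n)$.

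On this event, $H=\Psi^{-1/2}B$ satisfies $\|H\|^2\le4\|B\|_F^2/\theta\le1/2$. By Lemma 5, the conditional Kullback–Leibler divergence of one sample is at most $C\alpha^2\theta^{-2}\|B\|_F^8$. Minkowski's inequality and $q\ge1$ give
$$\mathbb E\|B\|_F^8\le C\,\mathbb E|\Gamma|^4/n^4\le C\rho^4.$$
By the Pinsker and Jensen inequalities, the left side of (11) is at most $O(1/n)+C(N\alpha^2\rho^4/\theta^2)^{1/2}$. This proves (11) for $c$ small enough.

*2) Case (ii).* Reveal the whole code. The divergence of one sample, averaged over the code and the mask, is $\frac12\mathbb E\|B(O_\alpha-I)\|_F^2\le\alpha^2\rho$. Again (11) follows.

*3) Reduction to testing.* We conclude by an Assouad-type argument. Let $F_j(A)$ be the event that both of the following hold:

- distinct output vectors have inner products at most $1/5$ in absolute value;
- some output vector $u$ lies within $1/10$ of $\pm a_1$ and satisfies $|\langle u,a_j\rangle|<\alpha/4$.

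The events $F_j(A)$ and $F_j(A^{(j)})$ are disjoint. Indeed, the first condition forces both to use the same vector $u$. Its inner product with the rotated $j$-th atom then has magnitude at least $0.99\sin\alpha-\alpha/4>\alpha/4$. Since $A$ and $A^{(j)}$ have the same law, (11) gives
$$\mathbb E_A\mathbb P_A(F_j(A))\le0.55.$$

If recovery succeeds, the vector $u$ matched to $a_1$ satisfies $\sum_{j\ge2}\langle u,a_j\rangle^2\le\varepsilon^2$. Then $F_j(A)$ fails for at most $16\varepsilon^2/\alpha^2=n/25$ indices $j$. Averaging over $j$ bounds the probability of success by $0.55/0.95<0.6$. ∎

### C. Proof of Proposition 5

Group the samples into independent pairs $(z,z')$. By (6), the tensor
$$U=\theta^{-1}\mathcal D\big(z^{\otimes4}-\beta(z\otimes z\otimes z'\otimes z'+z\otimes z'\otimes z\otimes z'+z\otimes z'\otimes z'\otimes z)\big)$$
has mean $\mathcal DT$. For unit vectors $f_i$, identity (5), Lemma 1 and Hölder's inequality give
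$$\mathbb EU(f_1,\dots,f_4)^2\le C\theta^{-2}\sup_{|u|\le1}\mathbb E\big(\langle u,y\rangle^2+\theta Y^2/\rho\big)^4\lesssim\theta^{-1}+\theta^2\rho^{-4}.$$

Take a $1/8$-net of the sphere with at most $17^n$ points. For every quadruple of net points, compute the median of the means of $100n$ equal groups of pairs. By the Chebyshev and Hoeffding inequalities, all these medians are accurate within some
$$\eta\lesssim\sqrt{n(\theta^{-1}+\theta^2\rho^{-4})/N},$$
except with probability $17^{4n}e^{-100n/8}=o(1)$.

Choose a symmetric tensor $\hat T$ within $\eta$ of all the medians. One exists, namely $\mathcal DT$. The injective norm is at most twice the maximum over the net, so the hypothesis on $N$ gives
$$\zeta\le\|\hat T-\mathcal DT\|_{\rm inj}\le4\eta\le\delta\varepsilon.$$
Run Algorithm 1 on this tensor, replacing deflation, clipping and Gaussian proposals by exhaustive search in a $\delta$-net. Lemmas 3 and 4 only require a bound on the injective norm. Lemma 3 shows that every atom is found once, and part 4 of the proof of Proposition 3 gives accuracy $\varepsilon$. ∎

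### D. Proof of Proposition 6

*1) Four entries.* Set $\rho=(\varepsilon/n)^8$. Proposition 1 applies with some $N=\tilde O(n^2\rho^{-4}\varepsilon^{-2})$. For each sample, draw $d\sim\mathrm{Binomial}(n,\rho)$. If $d\le4$, keep a uniformly random subset of $d$ of the four observed entries. This reproduces the Bernoulli masks unless some draw exceeds four. That event has probability at most $N(\rho n)^5=o(1)$.

*2) Three entries.* Let $n$ be a power of two and let $A$ be the normalized Walsh–Hadamard matrix. Obtain $A'$ by negating the rows whose first two binary digits both equal one. Both matrices satisfy (A). Every inner product between a column of $A$ and a column of $A'$ is $0$ or $\pm1/2$, so no output recovers both.

Take any three rows of either matrix. By orthogonality, the restricted columns equal, up to sign, each of the four vectors $(1,\pm1,\pm1)/\sqrt n$ exactly $n/4$ times. With i.i.d. symmetric $\xi_j$, any three coordinates of $Ax$ and of $A'x$ therefore have the same law. The observations cannot distinguish the two dictionaries. ∎

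## References

[1] B. Olshausen and D. Field, "Sparse coding with an overcomplete basis set: A strategy employed by V1?" *Vision Research*, 1997.

[2] D. Spielman, H. Wang and J. Wright, "Exact recovery of sparsely-used dictionaries," *COLT*, 2012.

[3] S. Arora, R. Ge, T. Ma and A. Moitra, "Simple, efficient, and neural algorithms for sparse coding," *COLT*, 2015.

[4] J. Sun, Q. Qu and J. Wright, "Complete dictionary recovery over the sphere," arXiv:1504.06785, 2015.

[5] B. Barak, J. Kelner and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," *STOC*, 2015.

[6] T. Ma, J. Shi and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," *FOCS*, 2016.

[7] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," *COLT*, 2017.

[8] V. Naumova and K. Schnass, "Fast dictionary learning from incomplete data," *EURASIP J. Adv. Signal Process.*, 2018.

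[9] A. Soni, S. Jain, J. Haupt and S. Gonella, "Noisy matrix completion under sparse factor models," *IEEE Trans. Inf. Theory*, 2016.

[10] B. Eriksson, L. Balzano and R. Nowak, "High-rank matrix completion and subspace clustering with missing data," arXiv:1112.5629, 2011.

[11] T. V. Nguyen, A. Soni and C. Hegde, "On learning sparsely used dictionaries from incomplete samples," *ICML*, 2018, arXiv:1804.09217.

[12] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, 1994.

[13] K. Lounici, "High-dimensional covariance matrix estimation with missing observations," *Bernoulli*, 2014.

[14] A. Mensch, J. Mairal, B. Thirion and G. Varoquaux, "Stochastic subsampling for factorizing huge matrices," *IEEE Trans. Signal Process.*, 2018.

[15] A. Anandkumar, R. Ge and M. Janzamin, "Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates," arXiv:1402.5180, 2014.

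[16] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv preprint, 2023.

[17] J. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," *High Dimensional Probability VII*, 2016.

[18] J. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.
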